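# Langevin Thompson Sampling without Mixing: One Gradient Step per Round Suffices for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo (LMC) lets Thompson sampling explore with noisy gradient steps alone. Its regret guarantees for linear models, however, require the chain to mix in every round. This takes a number of steps proportional to the condition number $\kappa$ of the design matrix, which can grow linearly with the horizon $T$. Implementations instead run a fixed number of warm-started steps. We determine when this is sound for $d$-dimensional linear bandits with adaptively chosen action sets. We first introduce *Persistent-LTS*, which keeps $O(d\log T)$ chains and evaluates a single gradient per round in total. It attains the $\widetilde O(\sqrt{d^3T})$ regret of exact Thompson sampling with no eigenvalue assumption. A quantile variant, *Persistent-LQ*, attains the minimax regret $\widetilde O(d\sqrt T)$ with one step per chain per round, and extends to linear mixture MDPs. We then show that the ensemble is necessary: with at most $(d-3)/2$ chains, the regret is linear unless $\widetilde\Omega(\kappa)$ steps are taken per round. The analysis treats the data that a chain has not yet absorbed as delayed feedback.

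## 1 Introduction

Thompson sampling (TS) [24] explores by acting greedily on a draw from a posterior. LMC replaces the exact draw by gradient descent with added Gaussian noise. It needs neither a closed-form posterior nor a matrix factorization, and has been used for both bandits and reinforcement learning (RL) [9, 11, 17, 21, 26].

The theory of these methods describes a different regime from the one in which they are run. The guarantees for linear models in [11, 17, 26] take $\widetilde O(\kappa_t)$ steps in round $t$, where $\kappa_t$ is the condition number of the regularized design matrix. Whenever one direction is played often and another is not, $\kappa_t$ is of order $t$. The experiments in those papers continue the previous chain for a fixed number of steps. This leaves the following question.

> *How many warm-started Langevin steps per round are needed for $\sqrt T$ regret?*

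Our approach comes from the work of Kuang, Yin, Wang, Wang and Ma [17] on a different problem, posterior sampling with delayed feedback. They write a delayed posterior covariance as the up-to-date covariance plus a correction, and show that the correction has a small total cost. They also draw several samples to secure optimism. In their work the delay comes from the environment, and the sampler is run to convergence. We apply the same two ideas to the sampler itself. An unmixed chain has not yet responded to part of its data, so that part acts as delayed feedback.

This delay raises three difficulties. (a) It depends on the direction, and in poorly explored directions it is of order $\kappa_T$, so a bound proportional to the largest delay is useless. (b) The optimization error can far exceed the width of the posterior. (c) The data are chosen using noise that is still present in the chain, so the chain is not Gaussian given the data.

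Our contributions are as follows.

- We propose *Persistent Langevin Thompson Sampling* (Persistent-LTS, Algorithm 1). With **one gradient evaluation and one linear optimization per round**, it has regret $\widetilde O(\sqrt{d^3T})$ with high probability (Theorem 1). To our knowledge, this is the first guarantee for Langevin TS in linear bandits whose step count does not depend on the condition number.

- We propose *Persistent Langevin Quantiles* (Persistent-LQ, Algorithm 2). With one step per chain per round, it has the minimax regret $\widetilde O(d\sqrt T)$ (Theorem 2). It also applies to linear mixture MDPs (Corollary 1).

- We prove lower bounds (Theorem 3). With at most $(d-3)/2$ chains, the $\kappa$ steps of earlier analyses are necessary up to a logarithm, at every temperature. The required number of steps therefore falls from about $\kappa$ to one as the number of chains grows from order $d$ to order $d\log T$.

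| Algorithm | Chains | Gradients per round | Worst-case regret |
|---|---|---|---|
| Linear TS [2, 3] | – | exact sampling | $\widetilde O(\sqrt{d^3T})$ |
| Ensemble sampling [4] | $\widetilde O(d)$ models | exact least squares | $\widetilde O(\sqrt{d^3T})$ |
| LMC-TS [26] | $1$ | $\widetilde O(\kappa_t)$ | $\widetilde O(\sqrt{d^3T})$ |
| **Persistent-LTS (Thm 1)** | $\widetilde O(d)$ | $1$ | $\widetilde O(\sqrt{d^3T})$ |
| **Persistent-LQ (Thm 2)** | $\widetilde O(d)$ | $1$ per chain | $\widetilde O(d\sqrt T)$ |
| **Lower bound (Thm 3)** | $\le (d-3)/2$ | $\le c\kappa_T/\log(dT)$ per chain | $\Omega(T)$ |
| Lower bound [18] | any algorithm | any | $\Omega(d\sqrt T)$ |

*Table 1: Regret and sampling cost in linear bandits.*

### 1.1 Related Work

**Langevin Monte Carlo.** Mazumdar et al. [21] obtain a horizon-independent step count for multi-armed bandits, where each arm has its own well-conditioned posterior. Xu et al. [26] treat linear bandits, and [11, 17] treat linear MDPs. The step count in Theorem 2 of [17] is a logarithm divided by $\log(1/(1-\frac1{2\kappa}))$, and so has order $\kappa$ up to logarithms. Huix et al. [10] analyze Langevin implementations of Feel-Good TS. These analyses bring the sample close to its target in each round, which ours does not. Sampling error cannot be ignored in general, since a constant error can cause linear regret [23].

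**Incremental optimization.** Gradient-based bandit algorithms with few updates per round are known under conditions that keep the design well conditioned [8, 16]. For a fixed dataset, Lin et al. [20] observed that unconverged gradient-based samplers can still give sensible uncertainty. Lemma B.6 is a statement of this kind for adaptively collected data. Persistent chains are familiar from the training of energy-based models [25].

**Posterior and ensemble sampling.** The maximum of several samples is used for optimism in [5, 12, 17], and posterior quantiles are used in [15]. Janz, Litvak and Szepesvári [14] showed that $O(d\log T)$ perturbed least-squares models suffice for $\sqrt T$ regret, and [4] sharpened the dependence on $d$. From this work we take the idea that about $d$ members can cover all directions at once. Its models are fitted exactly in every round. Recent work studies tempered posteriors [13] and minimax-optimal sampling for fixed action sets [7]. Our uniform anti-concentration argument follows Mendelson's small-ball method [22].

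## 2 Preliminaries

We write $\|x\|_B=\sqrt{x^\top Bx}$ and $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Linear bandit).** There is an unknown $w^*\in\mathbb R^d$ with $\|w^*\|\le S$, where $S\ge1$ is known. In round $t\in[T]$, the environment presents a nonempty compact subset $\mathcal X_t$ of the unit ball. The learner chooses $x_t\in\mathcal X_t$ and observes $r_t=\langle x_t,w^*\rangle+\varepsilon_t$. Given everything that precedes it, $\varepsilon_t$ is centered and $1$-sub-Gaussian. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,w^*\rangle-\langle x_t,w^*\rangle\Big).$$

**Remark 1.** The set $\mathcal X_t$ may depend on the entire past, including the learner's earlier states. Such dependence occurs in RL, where features are built from the learner's own value estimates (Corollary 1). Theorem 3 also covers weaker environments.

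### 2.1 Warm-Started Langevin Model

The ridge loss of the first $t$ rounds and its Hessian are
$$\mathcal L_t(w)=\frac12\sum_{s\le t}(\langle x_s,w\rangle-r_s)^2+\frac\lambda2\|w\|^2,\qquad \Sigma_t=\lambda I+\sum_{s\le t}x_sx_s^\top .$$

**Definition 2 (Langevin ensemble).** Fix $M\ge1$, $\lambda\ge1$ and $\nu>0$. A Langevin ensemble keeps $M$ chains, started independently from $\mathcal N(0,\nu^2I/\lambda)$ and never restarted. A *sweep* moves each chain by
$$w\leftarrow w-\eta\nabla\mathcal L_{t'}(w)+\nu\sqrt{2\eta}\,\xi,$$
with an independent $\xi\sim\mathcal N(0,I)$ for each chain. A sweep made after round $t$ uses some $t'\le t$. The times of the sweeps and the indices $t'$ are fixed in advance. The step size is a prescribed continuous function of $\Sigma_t$ with $0<\eta\le1/\lambda_{\max}(\Sigma_t)$. The learner never plays an action if there is another that all chains strictly prefer.

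With $M=1$, this is LMC-TS [26] started from its prior. Both of our algorithms belong to this class.

## 3 Persistent Langevin Thompson Sampling

Persistent-LTS divides the rounds into $K=\lceil T/n\rceil$ batches of length $n$ and makes one sweep per batch. All $\xi_k^m$ below are independent $\mathcal N(0,I_d)$ vectors. Ties are broken by a fixed measurable rule.

> **Algorithm 1: Persistent Langevin Thompson Sampling (Persistent-LTS)**
>
> **Input:** number of chains $M$, batch length $n$, parameters $\lambda,\eta,\nu$.
>
> **Initialization:** $w_1^m\leftarrow\nu\lambda^{-1/2}\xi_0^m$ for $m\in[M]$.
>
> For batch $k=1,\dots,K$:
> 1. Freeze the loss $L_k\leftarrow\mathcal L_{(k-1)n}$.
> 2. In each round $t$ of the batch, observe $\mathcal X_t$, draw $m_t$ uniformly from $[M]$, and play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,w_k^{m_t}\rangle$.
> 3. During the batch, at $\lceil M/n\rceil$ chains per round, compute
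> $$w_{k+1}^m\leftarrow w_k^m-\eta\nabla L_k(w_k^m)+\nu\sqrt{2\eta}\,\xi_k^m .$$

**One step per round.** With $n=M$, each round evaluates one gradient. The step size is constant, so no eigenvalue is computed.

**Sampler lag as delayed feedback.** Let $\Omega_k=\Sigma_{(k-1)n}$ and $A_k=I-\eta\Omega_k$. Define the *nominal covariance* by
$$\Theta_1=I/\lambda,\qquad\Theta_{k+1}=A_k\Theta_kA_k+2\eta I. \tag{1}$$
If the data were fixed in advance, each $w_k^m$ would have covariance $\nu^2\Theta_k$. A mixed chain would have $\Theta_k\approx\Omega_k^{-1}$. Here $\Theta_k$ can be much larger, and it plays the role of the delayed covariance in [17].

**Optimism via many chains.** A slow chain that underestimates an action keeps doing so for a long time. The ensemble removes this persistence: at every time and in every direction, at least one eighth of the chains are optimistic.

For $\delta\in(0,1)$, put $\ell=1+\log T$ and $\iota=\log(8T/\delta)$, and choose
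$$M=\lceil7200\,d\ell+400\,\iota\rceil,\qquad\lambda=M,\qquad\eta=\frac1{\lambda+T},\qquad\nu=12S\sqrt{\lambda\ell}. \tag{2}$$
We have not optimized the constants.

**Theorem 1.** *With the parameters (2) and any $1\le n\le M$, with probability at least $1-\delta$, Persistent-LTS satisfies*
$$R(T)\le CS\sqrt{d^3T\iota^3}.$$
*In particular, for $n=M$ this bound holds with one gradient evaluation per round.*

**On the complexity bound.** The regret matches the bounds for exact linear TS [2, 3] and LMC-TS [26] up to logarithms. The worst-case total number of gradient evaluations falls from $\widetilde O(T^2)$ in [26] to $T$. A gradient costs $O(d^2)$ operations, as does an exact rank-one least-squares update. The theorem is therefore a speed-up over earlier Langevin methods, and not over exact linear algebra.

### 3.1 Sketch of the analysis

The full proof is in Appendix B. To control the lag, we write $\Theta_k\preceq2\Omega_k^{-1}+E_k$, where $E_k\succeq0$ collects the variance reductions that the chains have not yet realized. A single $E_k$ may be large, but
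$$\sum_k\operatorname{tr}(\Omega_kE_k)\le\frac{2d}{\lambda\eta}.$$
This replaces the bound by the largest delay.

To prove optimism, we propagate an action backward through the dynamics, setting $u_0=x$ and $u_{j+1}=A_{k-1-j}u_j$. The matrices $A_k$ do not commute. However, the design matrices decrease as time runs backward, and this forces the path to be smooth:
$$\sum_j(j+1)^2\|u_{j+1}-u_j\|^2\le2\sum_j\|u_j\|^2 .$$
The same computation shows that the optimization error in direction $x$ is covered by the noise remaining in that direction.

The normalized smooth paths form a fixed set of Gaussian width $O(\sqrt{d\log T})$. Hence $O(d\log T)$ chains are well spread along all such paths at once. This event concerns the injected noise alone, so it holds however the data depend on that noise.

## 4 Minimax Regret via Ensemble Quantiles

Following a random chain costs a factor $\sqrt d$, because its greedy action can align with its noise. A quantile of the ensemble avoids this cost. For $q\in[M]$, let $U_k(x)$ be the $q$-th largest of $\langle x,w_k^1\rangle,\dots,\langle x,w_k^M\rangle$.

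> **Algorithm 2: Persistent Langevin Quantiles (Persistent-LQ)**
>
> Run Algorithm 1, but in Line 2 play $x_t\in\arg\max_{x\in\mathcal X_t}U_k(x)$.

**Theorem 2.** *With the parameters (2), any $1\le n\le M$ and any $1\le q\le\lceil M/8\rceil$, with probability at least $1-\delta$, Persistent-LQ satisfies*
$$R(T)\le CSd\sqrt{(M/q)\,nT\iota^3}.$$
*For $q=\lceil M/8\rceil$ and $n=1$, the regret is $O(Sd\sqrt{T\iota^3})$.*

**On the action rule.** For constant $S$, the last bound is minimax optimal up to logarithms [18]. The choice $q=1$ is the multi-round maximum of [17], and needs $M$ linear optimizations. For larger $q$, the index is easy to maximize over a finite list of actions. We do not claim an efficient maximization over general sets.

**On reinforcement learning.** The index is valid for all $x\in\mathbb R^d$ simultaneously, so it can be used in value-targeted regression [6]. Consider a finite episodic MDP with horizon $H$, known rewards $r_h\in[0,1]$, and transitions
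$$\mathbb P_h(s'\mid s,a)=\langle\phi(s'\mid s,a),w_h^*\rangle,\qquad\|w_h^*\|\le S,$$
with $\phi$ known. Assume that $\phi_V(s,a)=H^{-1}\sum_{s'}\phi(s'\mid s,a)V(s')$ has norm at most one for every $V$ with values in $[0,H]$.

Keep one ensemble per stage $h$, with $q=\lceil M/8\rceil$ and confidence parameter $\delta/H$. Each episode counts as one round. In episode $t$ of batch $k$, set $V_{H+1}^t=0$ and compute
$$Q_h^t(s,a)=\operatorname{clip}_{[0,H]}\Big(r_h(s,a)+H\,U_{h,k}\big(\phi_{V_{h+1}^t}(s,a)\big)\Big),\qquad V_h^t(s)=\max_aQ_h^t(s,a).$$
Follow the greedy policy $\pi^t$. Give ensemble $h$ the feature $\phi_{V^t_{h+1}}(s_h^t,a_h^t)$ and the response $V_{h+1}^t(s_{h+1}^t)/H$.

**Corollary 1.** *Over $T$ episodes, for any $1\le n\le M$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\big(V_1^*-V_1^{\pi^t}\big)(s_1^t)\le CSdH^2\sqrt{nT\log^3(8HT/\delta)} .$$
*For $n=M$, the algorithm evaluates one gradient per observed transition.*

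## 5 Lower Bounds

We now show that both the ensemble and a constant rate of steps are needed. Write $\kappa=T/\lambda$. The condition number of $\Sigma_T$ is always at most $1+\kappa$.

**Theorem 3.** *Consider a Langevin ensemble as in Definition 2, and let $T$ be a multiple of four. In (a)–(c), suppose that it makes at most $N\ge1$ sweeps between consecutive actions. Each bound holds on an instance with $\|w^*\|=1$ and noiseless rewards.*

*(a) If $M\le(d-3)/2$ and $N\le\kappa/(800\log(4MT))$, there is an environment with at most two actions per round for which $\mathbb E R(T)\ge T/40$.*

*(b) If $M=1$, $d\ge C\log(4T)$ and $N\le\kappa/(C\log(4T))$, there is an environment that observes only past actions for which $\mathbb E R(T)\ge T/60$.*

*(c) If $M=1$ and $d\ge2$, there is a sequence of action sets, fixed in advance, for which $\mathbb E R(T)\ge\frac1{30}\lfloor\kappa/(128N)\rfloor$.*

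*(d) Let $M$ be arbitrary, $d\ge2$ and $\nu\ge\sqrt\lambda$. Suppose the learner follows a uniformly random chain in each round, and its sweeps are at least $n\le T$ rounds apart. There is a sequence of action sets, fixed in advance, for which $\mathbb E R(T)\ge\frac23\lfloor\sqrt{nT}/64\rfloor$.*

**On tightness.** Part (a) shows that the ensemble size in Theorems 1 and 2 is optimal up to a logarithmic factor. Part (b) shows that the step count of [26] is optimal up to logarithms for a single chain. By part (c), a single chain with fixed $\lambda$ and $N$ has linear regret even without adaptivity. By part (d), no ensemble size allows the rate of sweeps in Theorem 1 to be reduced by a power of $T$.

## 6 Conclusion

In linear bandits, a small Langevin ensemble must nearly mix in every round, while an ensemble of $O(d\log T)$ chains needs only one gradient step per round. The lag of the sampler acts as delayed feedback with a small total cost.

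Our proofs use full gradients of a quadratic loss with a fixed true parameter. They do not cover minibatch gradients, nonlinear models, or the moving regression targets of value iteration in linear MDPs. We also leave open the logarithmic gap in the number of chains, and whether fewer than order $d$ chains suffice when the action sets are fixed in advance.

# Appendices

Appendices A–C use the parameters (2). We write $k(t)$ for the batch of round $t$ and set $\Omega_{K+1}=\Sigma_T$. Note that $0\preceq\eta\Omega_k\preceq I$ and $\log(\det\Sigma_t/\lambda^d)\le d\ell$. Also $\ell\le\iota$, so $M=O(d\iota)$ and $\nu=O(S\sqrt d\,\iota)$.

## A Some Properties

### A.1 Representation of the chains

Let $b_k=\sum_{s\le(k-1)n}x_sr_s$, so that $\nabla L_k(w)=\Omega_kw-b_k$. Then $w_k^m=\mu_k+\nu z_k^m$, where
$$\mu_1=0,\quad\mu_{k+1}=A_k\mu_k+\eta b_k,\qquad z_1^m=\lambda^{-1/2}\xi_0^m,\quad z_{k+1}^m=A_kz_k^m+\sqrt{2\eta}\,\xi_k^m .$$
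With $\zeta_k=b_k-\Omega_kw^*$, we have $\mu_{k+1}-w^*=A_k(\mu_k-w^*)+\eta\zeta_k$.

Fix $k$ and $x\in\mathbb R^d$, and put $J=k-1$. The *backward path* of $x$ is
$$u_0=x,\qquad u_{j+1}=A_{J-j}u_j\quad(0\le j<J).$$
Unrolling the recursions gives three identities, valid on every realization:
$$\langle x,z_k^m\rangle=\sqrt{2\eta}\sum_{j<J}\langle u_j,\xi_{J-j}^m\rangle+\lambda^{-1/2}\langle u_J,\xi_0^m\rangle, \tag{3}$$
$$\langle x,\mu_k-w^*\rangle=\eta\sum_{j<J}\langle u_j,\zeta_{J-j}\rangle-\langle u_J,w^*\rangle, \tag{4}$$
$$\|x\|_{\Theta_k}^2=2\eta\sum_{j<J}\|u_j\|^2+\lambda^{-1}\|u_J\|^2. \tag{5}$$

### A.2 Smoothness of backward paths

**Lemma A.1.** *Let $f_j=\|u_j\|^2$. For $j<J$, let $g_j=\eta\|u_j\|_{\Omega_{J-j}}^2$ and $h_j=\|u_{j+1}-u_j\|^2$. Then*
$$\sum_{j<J}(j+1)g_j\le\sum_{j<J}f_j,\qquad\sum_{j<J}(j+1)^2h_j\le2\sum_{j<J}f_j .$$

*Proof.* Set $g_J=0$. Fix $j<J$ and write $B=\eta\Omega_{J-j}$. Then $0\preceq B\preceq I$, $u_{j+1}=(I-B)u_j$, $g_j=u_j^\top Bu_j$ and $h_j=u_j^\top B^2u_j$. First,
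$$f_j-f_{j+1}=u_j^\top(2B-B^2)u_j\ge g_j .$$
Second, $g_{j+1}\le u_{j+1}^\top Bu_{j+1}$. For $j<J-1$ this follows from $\Omega_{J-j-1}\preceq\Omega_{J-j}$, and for $j=J-1$ it is trivial. Hence
$$g_{j+1}\le u_j^\top B(I-B)^2u_j\le u_j^\top B(I-B)u_j=g_j-h_j .$$
Summation by parts gives
$$\sum_{j<J}(j+1)g_j\le\sum_{j<J}(j+1)(f_j-f_{j+1})=\sum_{j<J}f_j-Jf_J$$
and
$$\sum_{j<J}(j+1)^2h_j\le\sum_{j<J}(j+1)^2(g_j-g_{j+1})=\sum_{j<J}(2j+1)g_j\le2\sum_{j<J}f_j .\qquad\square$$

## B Regret Analysis for Persistent-LTS

The next lemma holds for any adaptive choice of the vectors $x_t$ in the unit ball. It is proved in Appendix B.3.

**Lemma B.1 (Optimism and concentration).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $k\in[K]$ and all $x\in\mathbb R^d$,*
$$\#\{m:\langle x,w_k^m\rangle\ge\langle x,w^*\rangle\}\ge M/8, \tag{6}$$
$$\frac1M\sum_{m=1}^M\langle x,w_k^m-w^*\rangle^2\le2\nu^2\|x\|_{\Theta_k}^2. \tag{7}$$

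*Proof of Theorem 1.* If $T<\lambda$, then $R(T)\le2ST\le2S\sqrt{MT}$, which suffices. Assume $T\ge\lambda$, so that $1/\eta\le2T$.

**Step 1: bound the regret of one round.** We follow the optimism argument of [2]. Fix $t$ and let $k=k(t)$. Write $v(w)=\max_{x\in\mathcal X_t}\langle x,w\rangle$, and let $x^m$ be the greedy action of chain $m$. Define
$$a_m=\|x^m\|_{\Omega_k^{-1}},\quad e_m=\|w_k^m-w^*\|_{\Omega_k},\quad\bar a_t^2=\frac1M\sum_ma_m^2,\quad\bar e_t^2=\frac1M\sum_me_m^2 .$$
Let $O=\{m:v(w_k^m)\ge v(w^*)\}$. On $\mathcal E$, applying (6) to an optimal action gives $|O|\ge M/8$. For $m'\in O$ and any $m$,
$$v(w^*)-v(w_k^m)\le\langle x^{m'},w_k^{m'}-w_k^m\rangle\le a_{m'}(e_{m'}+e_m).$$
Also $v(w_k^m)-\langle x^m,w^*\rangle\le a_me_m$. Add these bounds and average over $m\in[M]$ and $m'\in O$. An average of nonnegative terms over $O$ is at most eight times their average over $[M]$. By Cauchy–Schwarz,
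$$\bar\Delta_t:=\frac1M\sum_m\big(v(w^*)-\langle x^m,w^*\rangle\big)\le17\,\bar a_t\bar e_t . \tag{8}$$

**Step 2: bound the lag error.** By (7), $\frac1M\sum_m(w_k^m-w^*)(w_k^m-w^*)^\top\preceq2\nu^2\Theta_k$. Thus $\bar e_t^2\le2\nu^2\operatorname{tr}(\Omega_k\Theta_k)$. Lemma B.2 and $n\le\lambda$ give
$$\sum_t\bar e_t^2\le2\nu^2\Big(2dT+\frac{2nd}{\lambda\eta}\Big)\le12\nu^2dT. \tag{9}$$

**Step 3: pass to the played actions.** Condition on everything before $m_t$ is drawn. The regret of round $t$ lies in $[0,2S]$ and has mean $\bar\Delta_t$. The quantity $\|x_t\|^2_{\Omega_{k(t)}^{-1}}$ lies in $[0,1]$ and has mean $\bar a_t^2$. By Lemmas E.3 and B.3, with probability at least $1-\delta/2$,
$$R(T)\le\sum_t\bar\Delta_t+S\sqrt{2T\iota},\qquad\sum_t\bar a_t^2\le4d\ell+2\iota\le6d\iota .$$
Intersect this event with $\mathcal E$. By (8), (9) and Cauchy–Schwarz,
$$R(T)\le17\sqrt{6d\iota}\,\sqrt{12\nu^2dT}+S\sqrt{2T\iota}\le CS\sqrt{d^3T\iota^3}.\qquad\square$$

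### B.1 Bounding the lag error

The next lemma is the counterpart of the decomposition of the delayed covariance in [17].

**Lemma B.2.** *There are matrices $E_k\succeq0$ such that*
$$\Theta_k\preceq2\Omega_k^{-1}+E_k,\qquad\sum_{k=1}^K\operatorname{tr}(\Omega_kE_k)\le\frac{2d}{\lambda\eta}.$$

*Proof.* Define
$$E_1=0,\qquad E_{k+1}=A_kE_kA_k+2(\Omega_k^{-1}-\Omega_{k+1}^{-1}).$$
These matrices are positive semidefinite because $\Omega_k$ increases with $k$. The first claim holds for $k=1$. Moreover,
$$2A_k\Omega_k^{-1}A_k+2\eta I=2\Omega_k^{-1}-2\eta A_k\preceq2\Omega_k^{-1}.$$
If the claim holds for $k$, then (1) gives
$$\Theta_{k+1}\preceq2\Omega_k^{-1}+A_kE_kA_k=2\Omega_{k+1}^{-1}+E_{k+1}.$$
For the second claim, $A_k^2\preceq A_k$ implies
$$\operatorname{tr}E_{k+1}\le\operatorname{tr}E_k-\eta\operatorname{tr}(\Omega_kE_k)+2\operatorname{tr}(\Omega_k^{-1}-\Omega_{k+1}^{-1}).$$
Sum over $k$ and use $\operatorname{tr}\Omega_1^{-1}=d/\lambda$. $\square$

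**Lemma B.3.** *We have $\sum_t\|x_t\|^2_{\Omega_{k(t)}^{-1}}\le2d\ell$. If $T\ge\lambda$, then also $\sum_t\|x_t\|_{\Theta_{k(t)}}\le\sqrt{6d\ell nT}$.*

*Proof.* Since $n\le\lambda$, we have $\Omega_{k+1}\preceq\Omega_k+nI\preceq2\Omega_k$. Using $1-y\le-\log y$ for each eigenvalue,
$$\sum_{t:k(t)=k}\|x_t\|^2_{\Omega_k^{-1}}\le2\operatorname{tr}(I-\Omega_{k+1}^{-1}\Omega_k)\le2\log\frac{\det\Omega_{k+1}}{\det\Omega_k}.$$
Summing over $k$ proves the first claim.

Since $E_k\preceq\operatorname{tr}(\Omega_kE_k)\,\Omega_k^{-1}$, Lemma B.2 gives
$$\|x\|^2_{\Theta_k}\le\big(2+\operatorname{tr}(\Omega_kE_k)\big)\|x\|^2_{\Omega_k^{-1}}.$$
By Cauchy–Schwarz,
$$\sum_t\|x_t\|_{\Theta_{k(t)}}\le\sqrt{2d\ell}\,\sqrt{2T+2nd/(\lambda\eta)} .$$
Finally, $2nd/(\lambda\eta)\le4ndT/\lambda\le nT$. $\square$

### B.2 Proofs of anti-concentration

For $J=k-1$, define the deterministic set
$$\mathcal U_k=\Big\{v=(v_0,\dots,v_J)\in(\mathbb R^d)^k:\ \|v\|=1,\ \sum_{j=0}^{J-2}(j+1)^2\|v_{j+1}-v_j\|^2\le2\Big\}.$$
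Its Gaussian width is $\omega(\mathcal U_k)=\mathbb E\sup_{v\in\mathcal U_k}\langle v,G\rangle$, where $G$ is standard Gaussian.

**Lemma B.4.** *For every $k\le T$, $\omega(\mathcal U_k)\le3\sqrt{d\ell}$.*

*Proof.* Consider the graph on $\{0,\dots,J\}$ with an edge $\{j,j+1\}$ of weight $(j+1)^2$ for each $j\le J-2$. The vertex $J$ is isolated. Let $D$ be its Laplacian. Every $v\in\mathcal U_k$ satisfies $v^\top((I+D)\otimes I_d)v\le3$. By Cauchy–Schwarz and Jensen's inequality,
$$\omega(\mathcal U_k)^2\le3d\operatorname{tr}(I+D)^{-1}.$$

Partition $\{0,\dots,J-1\}$ into the blocks $\{j:2^i\le j+1<2^{i+1}\}$. There are at most $1+\log_2T$ nonempty blocks. In a block with $s$ vertices, every edge has weight at least $s^2$. Delete the edges between blocks, and lower the weights within each block to $s^2$. Both operations can only increase $\operatorname{tr}(I+D)^{-1}$.

The unweighted path on $s$ vertices has Laplacian eigenvalues $4\sin^2(\pi p/(2s))\ge4p^2/s^2$, for $p=0,\dots,s-1$. Each block therefore contributes at most $\sum_{p\ge0}(1+4p^2)^{-1}<3/2$. Hence
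$$\operatorname{tr}(I+D)^{-1}\le1+\tfrac32(1+\log_2T)\le3\ell .\qquad\square$$

**Lemma B.5.** *With probability at least $1-\delta/4$, for all $k\in[K]$ and $x\in\mathbb R^d$,*
$$\#\Big\{m:\langle x,z_k^m\rangle\ge\tfrac14\|x\|_{\Theta_k}\Big\}\ge\frac M8,\qquad\Big(\frac1M\sum_m\langle x,z_k^m\rangle^2\Big)^{1/2}\le1.1\,\|x\|_{\Theta_k}.$$

*Proof.* **Step 1: an event about the noise alone.** Fix $k$. The vectors $G^m=(\xi_{k-1}^m,\dots,\xi_0^m)$ are independent standard Gaussians. We do not condition on the data.

Let $\psi(y)=\min\{1,(y-\frac14)_+\}$. This function is $1$-Lipschitz and at most $\mathbf 1\{y\ge\frac14\}$. For $Z\sim\mathcal N(0,1)$, convexity of the Gaussian tail on $[0,\infty)$ gives
$$\mathbb E\psi(Z)=\int_{1/4}^{5/4}\mathbb P(Z>y)\,dy\ge\mathbb P(Z>3/4)>0.226 .$$
Consider
$$F_1=\sup_{v\in\mathcal U_k}\Big(\mathbb E\psi(Z)-\frac1M\sum_m\psi(\langle v,G^m\rangle)\Big),\qquad F_2=\sup_{v\in\mathcal U_k}\Big(\frac1M\sum_m\langle v,G^m\rangle^2\Big)^{1/2}-1 .$$
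Both are $M^{-1/2}$-Lipschitz functions of $(G^1,\dots,G^M)$. By Lemmas E.2 and B.4, each exceeds
$$\frac{6\sqrt{d\ell}+\sqrt{2\iota}}{\sqrt M}\le\sqrt{\frac{72d\ell+4\iota}{M}}\le0.1$$
with probability at most $e^{-\iota}=\delta/(8T)$. A union bound gives $F_1,F_2\le0.1$ for all $k$, with probability at least $1-\delta/4$.

**Step 2: apply the event to the realized path.** Let $x\ne0$, and let $(u_j)$ be its backward path. Set
$$v=\big(\sqrt{2\eta}\,u_0,\dots,\sqrt{2\eta}\,u_{J-1},\ \lambda^{-1/2}u_J\big)\big/\|x\|_{\Theta_k}.$$
By (5) and Lemma A.1, $v\in\mathcal U_k$, whatever the data are. By (3), $\langle x,z_k^m\rangle=\|x\|_{\Theta_k}\langle v,G^m\rangle$ for every $m$. The same $v$ serves all chains because each sweep uses one frozen loss. Both claims follow, since $0.226-0.1>1/8$. The case $x=0$ is trivial. $\square$

### B.3 Proofs of concentration

**Lemma B.6 (The remaining noise covers the optimization error).** *With probability at least $1-\delta/4$, for all $k\in[K]$ and $x\in\mathbb R^d$,*
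$$|\langle x,\mu_k-w^*\rangle|\le\frac\nu4\|x\|_{\Theta_k}.$$

*Proof.* We have $\zeta_k=\sum_{s\le(k-1)n}x_s\varepsilon_s-\lambda w^*$. By Lemma E.1, with probability at least $1-\delta/4$, for all $k$,
$$\|\zeta_k\|_{\Omega_k^{-1}}\le\sqrt{d\ell+2\iota}+S\sqrt\lambda\le2S\sqrt\lambda .$$
On this event, (4) gives
$$|\langle x,\mu_k-w^*\rangle|\le2S\sqrt\lambda\sum_{j<J}\sqrt{\eta g_j}+S\|u_J\| .$$
By Cauchy–Schwarz, Lemma A.1 and (5),
$$\sum_{j<J}\sqrt{\eta g_j}\le\Big(\sum_{j<J}\frac1{j+1}\Big)^{1/2}\Big(\eta\sum_{j<J}(j+1)g_j\Big)^{1/2}\le\sqrt{\ell/2}\,\|x\|_{\Theta_k}.$$
Also $\|u_J\|\le\sqrt\lambda\,\|x\|_{\Theta_k}$ by (5). The resulting coefficient is $S\sqrt\lambda(\sqrt{2\ell}+1)\le3S\sqrt{\lambda\ell}=\nu/4$. $\square$

*Proof of Lemma B.1.* Let $\mathcal E$ be the intersection of the events in Lemmas B.5 and B.6. Write
$$\langle x,w_k^m-w^*\rangle=\langle x,\mu_k-w^*\rangle+\nu\langle x,z_k^m\rangle .$$
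This is nonnegative for every chain counted in Lemma B.5, which gives (6). Its root mean square over $m$ is at most $(0.25+1.1)\nu\|x\|_{\Theta_k}$. Since $1.35^2<2$, this gives (7). $\square$

## C Regret Analysis for Persistent-LQ

*Proof of Theorem 2.* As before, assume $T\ge\lambda$ and work on $\mathcal E$. By (6), at least $\lceil M/8\rceil\ge q$ chains are optimistic at $x$, so $U_k(x)\ge\langle x,w^*\rangle$. At least $q$ terms in the sum in (7) are then at least $(U_k(x)-\langle x,w^*\rangle)^2$. Therefore, for all $k$ and $x$,
$$0\le U_k(x)-\langle x,w^*\rangle\le\nu\sqrt{2M/q}\,\|x\|_{\Theta_k}. \tag{10}$$
Since $x_t$ maximizes $U_{k(t)}$, the regret of round $t$ is at most $U_{k(t)}(x_t)-\langle x_t,w^*\rangle$. Lemma B.3 gives
$$R(T)\le\nu\sqrt{2M/q}\,\sqrt{6d\ell nT}\le CSd\sqrt{(M/q)\,nT\iota^3}.\qquad\square$$

*Proof of Corollary 1.* If $T<\lambda$, the regret is at most $HT\le H\sqrt{MT}$. Assume $T\ge\lambda$.

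Let $x_h^t$ be the feature given to ensemble $h$ in episode $t$. The response lies in $[0,1]$ and has conditional mean $\langle x_h^t,w_h^*\rangle$. Thus Lemma B.1 applies to each stage. With probability at least $1-\delta/2$, (10) holds at all stages, with $\sqrt{2M/q}\le4$.

Since $\mathbb P_hV=H\langle\phi_V,w_h^*\rangle$, the lower bound in (10) and backward induction give $V_h^t\ge V_h^*$. Put $D_h^t=V_h^t-V_h^{\pi^t}$. The upper bound in (10) gives
$$D_h^t(s_h^t)\le(\mathbb P_hD_{h+1}^t)(s_h^t,a_h^t)+4H\nu\|x_h^t\|_{\Theta_{h,k(t)}} .$$
Summing over $h$ and $t$ bounds the regret by
$$4H\nu\sum_{h,t}\|x_h^t\|_{\Theta_{h,k(t)}}+\sum_{h,t}\Big((\mathbb P_hD_{h+1}^t)(s_h^t,a_h^t)-D_{h+1}^t(s_{h+1}^t)\Big).$$
The first term is at most $4H^2\nu\sqrt{6d\ell nT}$ by Lemma B.3. Since $|D_h^t|\le H$, Lemma E.3 bounds the second by $H\sqrt{2HT\log(2/\delta)}$ with probability at least $1-\delta/2$. $\square$

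## D Proofs of the Lower Bounds

*Proof of Theorem 3.* Let $w^*=\mathbf e_1$, $a=\mathbf e_d/2$ and $F=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{d-1})$. In the first $T/2$ rounds, the only action is $a$. Afterwards $\lambda_{\max}(\Sigma_t)\ge T/8$, so every step size is at most $8/T$.

The *reference process* uses the same Gaussian noise as the learner, but always plays $a$. Its step sizes are deterministic. A sweep acts on the $F$-component of a chain by
$$z\leftarrow(1-\eta\lambda)z+\nu\sqrt{2\eta}\,\xi .$$
In round $t$, these components are therefore independent $\mathcal N(0,\sigma_t^2I)$ vectors, with $\sigma_t$ deterministic. Since $(1-\eta\lambda)^2+2\eta\lambda\ge1$, induction gives $\sigma_t^2\ge\nu^2/\lambda$.

**Part (a).** Fix $t>T/2$ and let $\sigma=\sigma_{t-1}$. Write the $F$-components of the chains in round $t-1$ as the columns of $\sigma G\in\mathbb R^{(d-1)\times M}$. Let $g^\top$ be the first row of $G$, and let $G'$ consist of the other rows. Define
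$$y'=-G'(G'^\top G')^{-1}(g+\mathbf 1),\qquad y=\tfrac15(1,y')\in F .$$
Then $G^\top y=-\frac15\mathbf 1$ and $\langle y,w^*\rangle=\frac15$. If $\|y'\|\le2$, then $\|y\|\le\frac12$, and the environment offers $\{a,a+y\}$. Otherwise it presents $\{a\}$.

In the reference process, Lemma E.4 gives $\mathbb E\|y'\|^2=2M/(d-M-3)\le2$. An offer is thus made with probability at least $1/2$.

The sweeps before action $t$ multiply each $F$-component by a factor of at least $1-8N/\kappa\ge1/2$. They also add independent $\mathcal N(0,s^2I)$ noise, where
$$s^2\le16N\nu^2/T\le16N\sigma^2/\kappa .$$
Given the past and an offer, the inner product of a chain with $y$ is Gaussian. Its mean is at most $-\sigma/10$ and its variance is at most $s^2/4$. It is nonnegative with probability at most
$$\exp\big(-\kappa/(800N)\big)\le1/(4MT).$$

So with probability at least $7/8$, all reference chains strictly prefer $a$ at every offer. On this event, induction shows that the learner coincides with the reference process and declines every offer. Hence
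$$\mathbb E R(T)\ge\frac15\cdot\frac T2\Big(\frac12-\frac18\Big)\ge\frac T{40}.$$

**Part (b).** Split the second half into $T/4$ pairs of rounds. In the first round of a pair, present $\{a+\epsilon v:v\in F,\ \|v\|=1\}$ for a small $\epsilon>0$. A single chain must act greedily, so its action reveals $z/\|z\|$, where $z$ is its $F$-component. The environment draws an independent variable $\chi$ with the chi distribution on $d-1$ degrees of freedom. It sets $G=\chi z/\|z\|$ and treats the second round as in part (a).

In the reference process, $G$ is standard Gaussian. An offer again has probability at least $1/2$, and $\langle y,z\rangle=-\|z\|/(5\chi)$. Both $\|z\|/\sigma$ and $\chi$ are norms of standard Gaussian vectors in dimension $d-1$. For large $C$, Lemma E.2(iii) gives $\|z\|/\chi\ge\sigma/2$ in all pairs, except with probability $1/16$.

In a pair where this inequality holds, the computation in part (a) shows that the chain fails to prefer $a$ strictly with probability at most $\exp(-\kappa/(3200N))$. For large $C$, these probabilities sum to at most $1/16$. So with probability at least $7/8$, the reference chain strictly prefers $a$ at every offer.

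Fix the random variables on this event, and exclude the null event that $z=0$, $G'=0$ or $\|y'\|=2$ in some pair. The updates are continuous in the data, and all comparisons are strict. By induction over the finitely many rounds, the learner's chain converges to the reference chain as $\epsilon\to0$. For small $\epsilon$, offers occur in the same rounds and are all declined. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\mathbb E R(T)\ge\frac15\cdot\frac T4\cdot\frac38>\frac T{60}.$$

**Part (c).** In the second half, present $\{a,a+\mathbf e_1/2\}$. Let $\tau=\lfloor\kappa/(128N)\rfloor\le T/2$ and $\sigma=\sigma_{T/2}$. Let $Z_0$ be the first coordinate of the chain in round $T/2$. Then $\mathbb P(Z_0\le-\sigma)>0.15$.

After $i\le N\tau$ further sweeps, the first coordinate of the reference chain equals $\alpha_i(Z_0+Y_i)$, where
$$\alpha_i=\prod_{p\le i}(1-\eta_p\lambda)\ge\frac12,\qquad Y_i=\nu\sum_{p\le i}\alpha_p^{-1}\sqrt{2\eta_p}\,\xi_p .$$
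The martingale $Y$ is independent of $Z_0$ and has variance at most $64N\tau\nu^2/T\le\sigma^2/2$. By Kolmogorov's inequality, $\max_i|Y_i|<\sigma$ with probability at least $1/2$. When both events occur, the learner plays $a$ for $\tau$ rounds and loses $1/2$ in each. Thus $\mathbb E R(T)\ge0.15\,\tau/4\ge\tau/30$.

**Part (d).** In the second half, present $\{\mathbf e_1,-\mathbf e_1\}$. Either action gives $x_tx_t^\top=\mathbf e_1\mathbf e_1^\top$ and $x_tr_t=\mathbf e_1$, so the losses are deterministic. The first coordinate of each chain is Gaussian and evolves as
$$Z\leftarrow(1-\eta(\lambda+p))Z+\eta p+\nu\sqrt{2\eta}\,\xi,$$
where $p$ is the number of second-half rounds in the loss being used.

Let $\rho$ be the sum of $\eta p$ over the sweeps so far. The contraction factor lies in $[0,1]$, and
$$(1-\eta(\lambda+p))^2+2\eta\lambda\ge1-2\eta p .$$
By induction, $Z$ has mean at most $\rho$ and variance at least $(1-2\rho)\nu^2/\lambda$.

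During the first $\tau=\lfloor\sqrt{nT}/64\rfloor$ rounds of the second half,
$$\rho\le\frac{8\tau}T\Big(\frac\tau n+1\Big)\le\frac14 .$$
So $Z$ has mean at most $1/4$ and variance at least $1/2$, and it is negative with probability more than $1/3$. Following a chain with $Z<0$ costs regret $2$. Hence $\mathbb E R(T)\ge2\tau/3$. $\square$

## E Auxiliary Lemmas

**Lemma E.1 (Self-normalized bound [1, Theorem 1]).** *Under Definition 1, with probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s\le t}x_s\varepsilon_s\Big\|_{\Sigma_t^{-1}}^2\le\log\frac{\det\Sigma_t}{\lambda^d}+2\log\frac1\delta .$$

**Lemma E.2 (Gaussian processes [19]).** *Let $\mathcal U$ be a subset of a Euclidean unit sphere with Gaussian width $\omega$. Let $G^1,\dots,G^M$ be independent standard Gaussian vectors, and let $Z\sim\mathcal N(0,1)$.*

*(i) (Symmetrization and contraction.) For every $1$-Lipschitz $\psi$,*
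$$\mathbb E\sup_{v\in\mathcal U}\Big(\mathbb E\psi(Z)-\frac1M\sum_m\psi(\langle v,G^m\rangle)\Big)\le\frac{2\omega}{\sqrt M}.$$

*(ii) (Chevet–Gordon inequality.)*
$$\mathbb E\sup_{v\in\mathcal U}\Big(\sum_m\langle v,G^m\rangle^2\Big)^{1/2}\le\sqrt M+\omega .$$

*(iii) (Concentration.) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2s}$ with probability at most $e^{-s}$.*

**Lemma E.3.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_tX_t\le\sum_t\bar X_t+\sqrt{\tfrac T2\log\tfrac1\delta},\qquad\sum_t\bar X_t\le2\sum_tX_t+2\log\tfrac1\delta .$$

*Proof.* The first is the Azuma–Hoeffding inequality. For the second, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\big(\sum_{s\le t}(\bar X_s/2-X_s)\big)$ is a supermartingale. Apply Markov's inequality. $\square$

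**Lemma E.4 (Mean of the inverse Wishart distribution).** *If $G\in\mathbb R^{p\times M}$ has independent standard Gaussian entries and $p>M+1$, then $\mathbb E(G^\top G)^{-1}=I/(p-M-1)$.*
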